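\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\SetKwInOut{KwParam}{Parameters}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\nsw}{\operatorname{NSW}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\clean}{\mathcal{E}}

\begin{document}

\title{A Short Analysis of Fair UCB for Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hossain, Micha, and Shah showed that a variant of UCB for $N$ agents and $K$ arms has Nash social welfare regret $\widetilde{\Oh}(NK\sqrt{T})$ or $\widetilde{\Oh}(N^{1/2}K^{3/2}\sqrt{T})$ after $T$ rounds, depending on how it is tuned. We prove both bounds, for the same algorithm and tunings, by one short argument. It rests on the observation that the difference between two products of numbers in $[0,1]$ is an average of sums of differences over intervals. Hoeffding's inequality then suffices, and no covering of the simplex is needed. The argument improves each bound by a factor of $\sqrt{K\log(NKT)}$, and it gives regret $\Oh(\sqrt{NKT\log(NKT)})$ under a third tuning.
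\end{abstract}

\section{Introduction}

A learner in a stochastic multi-armed bandit problem repeatedly chooses among $K$ arms with unknown mean rewards and competes with the best of them. The UCB algorithm~\cite{ACF02} adds a confidence radius to each empirical mean and pulls the arm with the largest total. Its textbook analysis~\cite{Sliv19} has three steps: the radii bound the estimation errors, so each round costs at most twice the radius of the chosen arm, and these radii sum to $\widetilde{\Oh}(\sqrt{KT})$ over $T$ rounds. Throughout, $\widetilde{\Oh}$ suppresses logarithmic factors.

Hossain, Micha, and Shah~\cite{HMS21} introduced a version of the problem in which every pull rewards $N$ agents, who may disagree about the arms. To treat them fairly, the learner plays a distribution over the arms and is judged by its \emph{Nash social welfare}, the product of the agents' expected rewards. Their main result~\cite[Theorem~3]{HMS21} concerns a UCB variant whose exploration bonus in round $t$ is scaled by a parameter $\alpha^t$. It bounds the expected regret by
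\begin{equation}\label{eqn:hms}
\begin{aligned}
&\Oh\big(NK\,T^{1/2}\log(NKT)\big) &&\text{for } \alpha^t=N,\\
&\Oh\big(N^{1/2}K^{3/2}\,T^{1/2}\log^{3/2}(NKT)\big) &&\text{for } \alpha^t=\sqrt{12NK\log(NKt)}.
\end{aligned}
\end{equation}

The difficulty lies mostly in the second bound. To replace $N$ by $\sqrt{N}$, one wants the estimation errors of different agents to cancel inside a product, and to do so for all distributions at once. The original proof conditions on a high-probability event and corrects for the resulting bias. It then applies McDiarmid's inequality, takes a union bound over $t^K$ vectors of pull counts and a $\delta$-cover of the simplex, and extends from the cover by Lipschitz continuity. A second conditioning argument, on the entire sequence of distributions played, is used to sum the bonuses.

\subsection{Our Results}

We show that the three textbook steps prove both bounds in~\eqref{eqn:hms}, once they are preceded by one elementary inequality (Lemma~\ref{lem:interval}): for $x,y\in[0,1]^N$,
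\[
\bigg|\prod_{i=1}^N x_i-\prod_{i=1}^N y_i\bigg|\le \max_{1\le u\le v\le N}\bigg|\sum_{i=u}^{v}(x_i-y_i)\bigg|.
\]
The absolute value on the right is outside the sum, so errors of opposite signs cancel. In our application, each sum is also linear in the distribution played, so it is enough to control it at the $K$ individual arms. A statement about infinitely many products thus reduces to one about at most $N^2K$ sums.

The resulting Theorem~\ref{thm:ucb} covers every tuning with $\alpha^t\ge\sqrt{N}$. It improves both bounds in~\eqref{eqn:hms} by a factor of $\sqrt{K\log(NKT)}$, and gives $\Oh(\sqrt{NKT\log(NKT)})$ for $\alpha^t=\sqrt{N}$. The whole proof is in Section~\ref{sec:ucb}, and the only outside result it invokes is Hoeffding's inequality. Section~\ref{sec:greedy} is a supplement, showing that the same lemmas also recover and improve the other two upper-bound theorems of~\cite{HMS21}.

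\subsection{Related Work}

The closest later work is by Jones, Nguyen, and Nguyen~\cite{JNN23}, who design two different algorithms. The first is computationally efficient and has regret $\widetilde{\Oh}(\sqrt{NKT}+NK)$ with high probability, so the rate $\sqrt{NKT}$ was already known to be achievable. Its analysis uses variance-sensitive confidence intervals, a dyadic case analysis of the agents' rewards, a martingale bound, and a self-bounding inequality. We need none of these. The second has regret $\widetilde{\Oh}(\sqrt{KT}+N^2K)$, and its analysis anticipates ours in applying concentration to an arm's error summed over the agents. There, the product is expanded and its higher-order terms are bounded separately, after a warm-up of $\widetilde{\Oh}(N^2)$ pulls per arm. Summing over intervals of agents leaves no higher-order terms. Neither of their results concerns the algorithm of~\cite{HMS21}.

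Zhang, Deo-Campo Vuong, and Luo~\cite{ZDL24} replace the product by the geometric mean, which changes the optimal exponent of $T$. Wang and Xu~\cite{WX26} adapt the UCB rule of~\cite{HMS21} to a decentralized setting, where they bound the error in the product by the sum of the absolute errors.

Our ingredients have classical sources. Lemma~\ref{lem:interval} sharpens the familiar bound $\sum_i\abs{x_i-y_i}$ used in~\cite[Lemma~1]{HMS21}. It is a finite relative of the continuity of the product integral in the supremum norm, which is proved by telescoping and integration by parts and is used to study the Kaplan--Meier estimator; see Gill and Johansen~\cite{GJ90}. The random thresholds in our proof are a way of carrying out Abel summation. The reward tape, the optimism step, and the summation of radii along the pulled arms are standard~\cite{Sliv19}, and versions of them appear for this problem in~\cite{HMS21,JNN23}. Our contribution is to use the interval inequality to obtain a confidence bound for all distributions simultaneously, a step we have not seen in earlier work.

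\section{Preliminaries}

We use the model of~\cite{HMS21}. Write $[n]=\{1,\ldots,n\}$. There are agents $i\in[N]$ and arms $j\in[K]$. A pull of arm $j$ gives agent $i$ a reward from an unknown distribution $D_{i,j}$ on $[0,1]$ with mean $\mu^*_{i,j}$, independently across agents and pulls. We assume $K\ge2$, since with one arm there is no regret. Logarithms are natural, and an \emph{interval} is a set of consecutive elements of $[N]$.

\paragraph{Policies and welfare:} A \emph{policy} is an element $p$ of the simplex $\Delta^K$ of distributions over arms. Its Nash social welfare under a matrix $\mu\in[0,1]^{N\times K}$ is
\[
\nsw(p,\mu)=\prod_{i=1}^N\sum_{j=1}^K p_j\,\mu_{i,j}\in[0,1].
\]
We fix a maximizer $p^*$ of $\nsw(\cdot,\mu^*)$.

\paragraph{Regret:} In round $t$, the algorithm selects a policy $p^t$ based on the past, draws an arm $a^t\sim p^t$, and sees every agent's reward from that pull. The round costs $\rho^t=\nsw(p^*,\mu^*)-\nsw(p^t,\mu^*)\in[0,1]$, and the regret after $T$ rounds is $R^T=\sum_{t=1}^T\rho^t$.

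\paragraph{Reward estimates:} Let $n_j^t$ count the pulls of arm $j$ before round $t$. When $n_j^t\ge1$, let $\muhat^t_{i,j}$ be the average reward of agent $i$ over those pulls, and define the \emph{radius}
\[
r_j^t=\sqrt{\log(NKt)/n_j^t}.
\]
We may regard all rewards as drawn in advance on a tape: the variables $Y^s_{i,j}\sim D_{i,j}$ are mutually independent, and the $s$-th pull of arm $j$ gives $Y^s_{i,j}$ to agent $i$.

\paragraph{Hoeffding's inequality~\cite{Hoef63}:} If $S$ is a sum of at most $m$ independent $[0,1]$-valued random variables, then $\Pr[\abs{S-\E S}>z]\le 2e^{-2z^2/m}$ for every $z>0$.

\section{UCB}\label{sec:ucb}

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{$N$ and $K$}
\KwParam{Bonus scales $\alpha^1,\alpha^2,\ldots$}
In each round $t=1,\ldots,K$, play the point mass on arm $t$\;
\For{$t=K+1,K+2,\ldots$}{
Play a policy $p^t$ that maximizes $\nsw(p,\muhat^t)+\alpha^t\sum_{j}p_j\,r_j^t$ over $p\in\Delta^K$\;
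}
\caption{The UCB variant of Hossain, Micha, and Shah}
\label{algo:ucb}
\end{algorithm}

Algorithm~\ref{algo:ucb} adds to the estimated welfare of a policy a bonus proportional to its average radius.\footnote{Our $r_j^t$ is the radius in the pseudocode of~\cite{HMS21}. The analysis there uses $\sqrt2\,r_j^t$. That version amounts to multiplying $\alpha^t$ by $\sqrt2$, so Theorem~\ref{thm:ucb} covers it too.} We first show that this bonus dominates the estimation error as soon as $\alpha^t\ge\sqrt N$, and then bound the regret.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:interval}
For all $x,y\in[0,1]^N$,
\[
\bigg|\prod_{i=1}^N x_i-\prod_{i=1}^N y_i\bigg|\le\max_{\text{intervals } I\subseteq[N]}\bigg|\sum_{i\in I}(x_i-y_i)\bigg|.
\]
\end{lemma}
\begin{proof}
Let $A_i=\prod_{k<i}x_k$ and $B_i=\prod_{k>i}y_k$. Draw $U$ and $V$ independently and uniformly from $[0,1]$, and put $J=\{i: A_i\ge U\text{ and }B_i\ge V\}$, so that $\Pr[i\in J]=A_iB_i$. Since $A_i$ is nonincreasing in $i$ and $B_i$ is nondecreasing, $J$ is always an interval, possibly empty. Changing $y_i$ to $x_i$ one coordinate at a time gives
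\[
\prod_{i=1}^N x_i-\prod_{i=1}^N y_i=\sum_{i=1}^N A_iB_i\,(x_i-y_i)=\E\bigg[\sum_{i\in J}(x_i-y_i)\bigg].
\]
The right side is an average of interval sums, and the claim follows.
\end{proof}

The next lemma takes the place of both confidence bounds in the original analysis~\cite[Lemmas~5 and~6]{HMS21}.

\begin{lemma}\label{lem:confidence}
For every algorithm and every round $t$, there is an event $\clean^t$ of probability at least $1-2/t$ on which, provided that each arm has been pulled before round $t$,
\[
\forall p\in\Delta^K:\quad \abs{\nsw(p,\muhat^t)-\nsw(p,\mu^*)}\le\sqrt N\sum_{j}p_j\,r_j^t.
\]
\end{lemma}
\begin{proof}
Let $\clean^t$ be the event that, for all nonempty intervals $I$, all arms $j$, and all $n\in[t]$,
\begin{equation}\label{eqn:clean}
\bigg|\sum_{i\in I}\sum_{s=1}^{n}\big(Y^s_{i,j}-\mu^*_{i,j}\big)\bigg|\le\sqrt{Nn\log(NKt)}.
\end{equation}
The sum has at most $Nn$ independent terms, so by Hoeffding's inequality each instance of~\eqref{eqn:clean} fails with probability at most $2/(NKt)^2$. There are at most $N^2Kt$ instances, and hence $\Pr[\clean^t]\ge1-2/t$.

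On $\clean^t$, taking $n=n_j^t$ and dividing by it gives $\big|\sum_{i\in I}(\muhat^t_{i,j}-\mu^*_{i,j})\big|\le\sqrt N\,r_j^t$ for all $I$ and $j$. For any policy $p$, Lemma~\ref{lem:interval} with $x_i=\sum_j p_j\muhat^t_{i,j}$ and $y_i=\sum_j p_j\mu^*_{i,j}$ now yields
\[
\abs{\nsw(p,\muhat^t)-\nsw(p,\mu^*)}\le\max_I\bigg|\sum_j p_j\sum_{i\in I}\big(\muhat^t_{i,j}-\mu^*_{i,j}\big)\bigg|\le\sqrt N\sum_j p_j\,r_j^t.\qedhere
\]
\end{proof}

\subsection{Analysis of UCB}

What remains is the single-agent argument.

\begin{theorem}\label{thm:ucb}
For any $T$, if $\sqrt N\le\alpha^t\le c$ for all $t\le T$, then Algorithm~\ref{algo:ucb} satisfies
\[
\E[R^T]\le\min\{K,T\}+2\log T+4c\sqrt{KT\log(NKT)}.
\]
In particular, the following tunings, none of which uses the horizon, give these bounds at every $T$.
\begin{itemize}
\item With $\alpha^t=N$, the expected regret is $\Oh\big(NK^{1/2}\,T^{1/2}\log^{1/2}(NKT)\big)$.
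\item With $\alpha^t=\sqrt{12NK\log(NKt)}$, it is $\Oh\big(N^{1/2}K\,T^{1/2}\log(NKT)\big)$.
\item With $\alpha^t=\sqrt N$, it is $\Oh\big(N^{1/2}K^{1/2}\,T^{1/2}\log^{1/2}(NKT)\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
The initial rounds cost at most $\min\{K,T\}$. Consider a round $t$ with $K<t\le T$. On $\clean^t$, we use Lemma~\ref{lem:confidence} at $p^*$, then the choice of $p^t$, and then Lemma~\ref{lem:confidence} at $p^t$:
\begin{align*}
\nsw(p^*,\mu^*)&\le\nsw(p^*,\muhat^t)+\alpha^t\textstyle\sum_j p^*_j\,r_j^t\\
&\le\nsw(p^t,\muhat^t)+\alpha^t\textstyle\sum_j p^t_j\,r_j^t
\;\le\;\nsw(p^t,\mu^*)+2\alpha^t\textstyle\sum_j p^t_j\,r_j^t.
\end{align*}
Outside $\clean^t$, we still have $\rho^t\le1$. The policy $p^t$ and the radii are determined before $a^t\sim p^t$ is drawn, so
\begin{equation}\label{eqn:round}
\E[\rho^t]\le\frac2t+2c\,\E\Big[\sum_j p^t_j\,r_j^t\Big]=\frac2t+2c\,\E\big[r^t_{a^t}\big].
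\end{equation}
Over the successive rounds $t>K$ in which arm $j$ is pulled, $n_j^t$ takes the values $1,2,3,\ldots$. Using $\sum_{n=1}^m n^{-1/2}\le2\sqrt m$, and then Cauchy--Schwarz with $\sum_j n_j^{T+1}=T$, every run satisfies
\[
\sum_{t=K+1}^T r^t_{a^t}\le\sqrt{\log(NKT)}\,\sum_{j=1}^K 2\sqrt{n_j^{T+1}}\le2\sqrt{KT\log(NKT)}.
\]
Summing~\eqref{eqn:round} over $t$ proves the general bound. That bound is $\Oh(c\sqrt{KT\log(NKT)})$, because $\min\{K,T\}\le\sqrt{KT}$ and $c\ge1$. The three listed tunings satisfy $\sqrt N\le\alpha^t\le\alpha^T$ for $t\le T$, so for each we may take $c=\alpha^T$.
\end{proof}

The first two items imply the two bounds in~\eqref{eqn:hms}, which completes the proof of~\cite[Theorem~3]{HMS21}.

\section{Explore-First and Epsilon-Greedy}\label{sec:greedy}

The other two algorithms of~\cite{HMS21} exploit by playing a maximizer $\phat^t$ of $\nsw(\cdot,\muhat^t)$, with arbitrary estimates for any arm not yet pulled. \emph{Explore-First} pulls every arm $L$ times and plays $\phat^{KL+1}$ from then on. \emph{Epsilon-Greedy} explores in round $t$ independently with probability $\epsilon^t$, taking the arms in cyclic order, and otherwise plays $\phat^t$.

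If $\clean^t$ holds and every $n_j^t$ is at least $n>0$, then Lemma~\ref{lem:confidence}, applied at $p^*$ and at $\phat^t$, gives
\begin{equation}\label{eqn:greedy}
\nsw(p^*,\mu^*)-\nsw(\phat^t,\mu^*)\le2\sqrt{N\log(NKt)/n}.
\end{equation}
Define $\eta_t=(NK\log(NKt)/t)^{1/3}$. This sequence is nonincreasing because $NK\ge2$.

\begin{theorem}\label{thm:greedy}
Fix a constant $\theta\in(0,1]$.
\begin{itemize}
\item If $KL\ge\theta\,T\eta_T$, then Explore-First has $\E[R^T]=\Oh(KL)$.
\item If $\epsilon^t\ge\theta\min\{1,\eta_t\}$ for all $t$, then Epsilon-Greedy has $\E[R^T]=\Oh\big(\sum_{t=1}^T\epsilon^t\big)$ for all $T$.
\end{itemize}
\end{theorem}
\begin{proof}
For Explore-First, we may assume $T>KL$. Then~\eqref{eqn:greedy} with $t=KL+1$ and $n=L$ gives
\[
\E[R^T]\le KL+2T\sqrt{\frac{N\log(NKT)}{L}}+\frac{2T}{KL+1}\le KL+3T\sqrt{\frac{T\eta_T^3}{KL}}=KL+\Oh(T\eta_T)=\Oh(KL).
\]

For Epsilon-Greedy, we show that $\E[\rho^t]=\Oh(\epsilon^t)$. If $\eta_t>\theta/4$, this follows from $\rho^t\le1$. Otherwise $t\ge2$, and the number $b$ of exploration rounds before round $t$ has mean
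\[
m\ge\theta(t-1)\eta_t\ge\frac{\theta NK\log(NKt)}{2\eta_t^2}\ge8K
\]
and variance at most $m$. By Chebyshev's inequality, $\Pr[b<m/2]\le4/m=\Oh(\eta_t)$. When $b\ge m/2$, every arm has been pulled at least $\lfloor m/(2K)\rfloor\ge m/(4K)$ times, so the bound in~\eqref{eqn:greedy} is $\Oh(\eta_t)$. Finally, $\clean^t$ fails with probability at most $2/t=\Oh(\eta_t)$. Altogether, $\E[\rho^t]\le\epsilon^t+\Oh(\eta_t)=\Oh(\epsilon^t)$.
\end{proof}

All four parameter choices in~\cite[Theorems~1 and~2]{HMS21}, with probabilities capped at $1$, meet these hypotheses, and substituting them returns the bounds stated there. The smaller choices $L=\lceil T\eta_T/K\rceil$ and $\epsilon^t=\min\{1,\eta_t\}$, together with $R^T\le T$, give both algorithms regret $\Oh\big(N^{1/3}K^{1/3}T^{2/3}\log^{1/3}(NKT)\big)$.

\section{Discussion}

Each algorithm in~\cite{HMS21} comes with two incomparable regret bounds, one better in $N$ and the other in $K$. The interval inequality shows that this tradeoff can be avoided: for each algorithm, one tuning achieves both bounds.

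\emph{Correlated agents.} The independence of the agents' rewards, which is part of the model, was used only to bound the probability of~\eqref{eqn:clean}. If rewards from the same pull may be correlated, we can instead apply Hoeffding's inequality to the $n$ variables $\frac1N\sum_{i\in I}Y^s_{i,j}$, $s\in[n]$. Lemma~\ref{lem:confidence} then holds with $N$ in place of $\sqrt N$, so Theorem~\ref{thm:ucb} remains true whenever $\alpha^t\ge N$.

\emph{Computation.} Our analysis does not make the maximization in Algorithm~\ref{algo:ucb} any easier; for an efficient algorithm, see~\cite{JNN23}. It does tolerate approximation. An additive error $\delta_t$ in round $t$ enters only the middle inequality of the optimism step, and adds $\sum_{t\le T}\delta_t$ to the regret bound.

\emph{Dependence on $N$.} With $\alpha^t=\sqrt N$, Algorithm~\ref{algo:ucb} matches the $\Omega(\sqrt{KT})$ lower bound of~\cite{HMS21} in both $K$ and $T$, up to a logarithmic factor. The second algorithm of~\cite{JNN23} shows that the factor $\sqrt N$ can be avoided when $T$ is large. We do not know whether some tuning of Algorithm~\ref{algo:ucb} avoids it as well.

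\end{document}
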